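# The concentration of a product with and without the norm degree: log-concave data against Lipschitz images of a Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every bilinear product between Euclidean spaces, we find up to universal constants the largest standard deviation of a 1-Lipschitz observation of $XY$. Let $J$ be the Jacobian of the product at a standard Gaussian point. When $(X,Y)$ ranges over the centred 1-Lipschitz images of a standard Gaussian vector, the answer is $\mathbb E\|J\|$. When the law must also be log-concave, the answer is $\max(\|\mathbb E J^TJ\|,\|\mathbb E JJ^T\|)^{1/2}$. In particular, the entrywise square of a centred 1-strongly log-concave vector has Poincaré constant at most $16$, which is optimal, whereas a factor $\sqrt{\log p}$ is unavoidable for general Lipschitz images in $\mathbb R^p$. For Gaussian data we also prove a dimension-free Hanson–Wright inequality for all Lipschitz observations.

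## 1. Products of concentrated vectors

The objects are:

- a bilinear product $(x,y)\mapsto xy$, with $\|xy\|\le\min(\|x\|'\|y\|,\|x\|\|y\|')$ for a weaker norm $\|\cdot\|'$;
- a centred pair $(X,Y)\propto\mathcal E_2(1)$, with dependent entries.

Here $T\propto\mathcal E_2(a)+\mathcal E_1(b)$ means that, for every 1-Lipschitz $f$,
$$\mathbb P(|f(T)-\mathbb Ef(T)|\ge t)\le Ce^{-c(t/a)^2}+Ce^{-ct/b}.$$

Louart, Couillet and Seddik [1,2] give the product rule $XY\propto\mathcal E_2(\sqrt\eta)+\mathcal E_1(1)$, where $\eta$ is the *norm degree* of $\|\cdot\|'$. For the entrywise square in $\mathbb R^p$ it reads
$$Z\odot Z\propto\mathcal E_2(\sqrt{\log p})+\mathcal E_1(1).$$
The logarithm is known to disappear for linear observations [3], and for independent Gaussian entries [4].

**Question.** For nonlinear observations of dependent data, is the factor $\sqrt\eta$ really there? Does the answer differ between Gaussian vectors and their Lipschitz images, which model GAN-generated data in [1]?

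> [1] C. Louart, R. Couillet, M. E. A. Seddik, *The asymptotic performance of DNN's seen from the softmax layer*, slides.
> [2] C. Louart, R. Couillet, *Concentration of measure and generalized product of random vectors with an application to Hanson-Wright-like inequalities*, arXiv:2102.08020.
> [3] R. Adamczak, *A note on the Hanson-Wright inequality for random vectors with dependencies*, Electron. Commun. Probab., 2015.
> [4] S. Bobkov, M. Ledoux, *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probab. Theory Related Fields, 1997.

## 2. Setting and answer

### Notations

- $C,c>0$ are universal constants. The letters $G,H,g$ denote independent standard Gaussian variables, $g$ being scalar.
- $E$ is a finite-dimensional Euclidean space, except in Proposition 5.
- $Q:\mathbb R^N\to E$ is a nonzero homogeneous quadratic map. A product is the case $Q(x,y)=xy$.
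- $J(z)$ is the Jacobian of $Q$. It is linear in $z$, and $J(z)u=J(u)z$.
- $A_w$ is the Hessian of $\langle w,Q\rangle$, so that $J(z)^Tw=A_wz$.

We use three parameters:
$$\kappa=\mathbb E\|J(G)\|,\qquad d=\sup_{\|u\|=1}\|J(u)\|=\sup_{\|w\|=1}\|A_w\|,$$
$$v=\max\big(\|\mathbb EJ(G)^TJ(G)\|,\|\mathbb EJ(G)J(G)^T\|\big)^{1/2}=\max\Big(\sup_{\|u\|=1}\|J(u)\|_F,\ \sup_{\|w\|=1}\|A_w\|_F\Big).$$
Since $d\le\sqrt{\pi/2}\,\kappa$, the Gaussian Poincaré inequality gives
$$d^2\le v^2\le\mathbb E\|J(G)\|^2\le\kappa^2+d^2\le(1+\pi/2)\kappa^2.\tag{1}$$
The noncommutative Khintchine inequality states that $\kappa\le Cv\sqrt{\log(N+\dim E)}$. In the setting of Section 1, $\kappa\le2\mathbb E\|G\|'\le C\sqrt\eta$.

### Hypotheses on the data

- We write $Z\in\mathcal L$ if $Z=\Phi(G)$ for a 1-Lipschitz map $\Phi$, with $G$ of any dimension.
- $Z$ is *strongly log-concave* if it has a density $e^{-V}$ on an affine subspace, with $V-\|\cdot\|^2/2$ convex. This covers all Gaussian vectors with covariance $\preceq I$. Such vectors lie in $\mathcal L$ by Caffarelli's contraction theorem.
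- The mean enters through $m=\|J(\mathbb EZ)\|$.

### The answer

We measure the observable diameter by
$$\operatorname{obs}(T)=\sup\{\operatorname{Var}(f(T))^{1/2}: f\text{ is 1-Lipschitz}\}.$$

**Theorem 1.** *For every bilinear product $\mathbb R^p\times\mathbb R^q\to E$, the supremum of $\operatorname{obs}(XY)$ over the centred pairs of each class obeys the following bounds.*

| Class of $(X,Y)$ | Lower bound | Upper bound |
|---|---|---|
| Gaussian with covariance $\preceq I$ | $0.6\,v$ | $2v$ |
| log-concave and in $\mathcal L$ | $0.6\,v$ | $3v$ |
| all of $\mathcal L$ | $c\,\kappa$ | $3\kappa$ |

Thus, product by product, the gap between Gaussian data and their Lipschitz images is the gap in the noncommutative Khintchine inequality.

### Closest earlier results

- The concentration inequalities for products [2] and for suprema of quadratic forms [3] work at the scale $\mathbb E\|J(Z)\|$, or an upper bound for it. For $Z=G$ this scale is $\kappa$.
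- The parameters $v$ and $d$ appear in the bound
$$(\mathbb E\|Q(G)-\mathbb EQ(G)\|^r)^{1/r}\le C\big(\mathbb E\|Q(G)-\mathbb EQ(G)\|+\sqrt r\,v+rd\big).$$
It was proved in [5] for a class of spaces that includes the Euclidean ones, and in [6] for all normed spaces. It concerns only the norm, and only deviations beyond a multiple of its mean. For $G\odot G$ that mean has order $\sqrt p$. For Euclidean $E$, Theorem 4 below controls both tails of every Lipschitz observation around its exact mean, with the same $v$ and $d$.

Sections 3, 4 and 5 treat log-concave data, Gaussian tails and lower bounds. Section 6 gives examples. Two technical lemmas are proved after the conclusion.

> [5] R. Adamczak, R. Latała, R. Meller, *Hanson–Wright inequality in Banach spaces*, Ann. Inst. H. Poincaré Probab. Stat., 2020.
> [6] W. Bednorz, R. Martynek, R. Meller, *A Gaussian chain-rule proof of the Banach-space Hanson–Wright bound*, arXiv:2609.23147.

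## 3. Log-concave data: a Poincaré inequality

### Strategy

1. Show that a smooth vector field is amplified by $J(Z)$ by a factor of order $v$, even when $\|J(Z)\|$ is much larger.
2. Use log-concavity to show that the variance only tests gradients against smooth fields. This duality is the Hörmander and Helffer–Sjöstrand method, in the form used in [7].

### Control of the Jacobian on smooth fields

For a smooth, compactly supported vector field $u$, set $|||u|||^2=\mathbb E\|u(Z)\|^2+\mathbb E\|Du(Z)\|_F^2$.

**Lemma 2.** *If $Z\in\mathcal L$, then $(\mathbb E\|J(Z)u(Z)\|^2)^{1/2}\le(2v+m)\,|||u|||$.*

The constant $2v$ is the one familiar from sums with free semicircular coefficients [8].

**Proof.** The mean contributes at most $m|||u|||$, so we may assume $\mathbb EZ=0$.

*Integration by parts.* Let $r$ be uniform on $[0,1]$ and independent of $G,H$. Put $\tau=D\Phi(rG+\sqrt{1-r^2}H)\,D\Phi(G)^T$, so that $\|\tau\|\le1$. The Gaussian covariance formula gives the classical Stein identity
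$$\mathbb E[Z_l\varphi(Z)]=\sum_k\mathbb E[\tau_{lk}\,\partial_k\varphi(Z)],\qquad\varphi\in C_c^\infty.\tag{2}$$

Let $B_1,\dots,B_N$ be symmetric matrices with $\sum_lB_l^2\preceq I$, and let $S(z)=\sum_lz_lB_l$. Apply (2) to $\varphi_l=\langle B_lu,Su\rangle$ and sum over $l$. We have $\sum_lz_l\varphi_l=\|Su\|^2$ and
$$\partial_k\varphi_l=\langle B_lu,B_ku\rangle+\langle B_lSu,\partial_ku\rangle+\langle SB_lu,\partial_ku\rangle.$$
Since $|\sum_{l,k}\tau_{lk}\langle x_l,y_k\rangle|^2\le\sum_l\|x_l\|^2\sum_k\|y_k\|^2$, we obtain, with $b^2=\mathbb E\|Du\|_F^2$,
$$\mathbb E\|Su\|^2\le\mathbb E\|u\|^2+b\,(\mathbb E\|Su\|^2)^{1/2}+b\Big(\sum_l\mathbb E\|SB_lu\|^2\Big)^{1/2}.\tag{3}$$

*Self-bounding.* Let $\alpha$ be the best constant in $(\mathbb E\|Su\|^2)^{1/2}\le\alpha|||u|||$. When one $B_l$ equals $I$ and the others vanish, (3) gives $\mathbb E\|Z_lu\|^2\le4|||u|||^2$. Hence $\alpha\le2N$ for every family.

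Now $\sum_l|||B_lu|||^2\le|||u|||^2$. For $|||u|||\le1$, the right side of (3) is therefore at most $1-b^2+2b\alpha$, with $b\le1$. If $\alpha\ge1$, this is at most $2\alpha$, so $\alpha^2\le2\alpha$. In all cases $\alpha\le2$.

To conclude, take $B_l=\frac1v\begin{pmatrix}0&J(e_l)^T\\J(e_l)&0\end{pmatrix}$ on $\mathbb R^N\oplus E$ and the field $(u,0)$. ∎

### Concentration of $Q(Z)$

**Theorem 3.** *Let $Z\in\mathcal L$ have a log-concave law. For every smooth Lipschitz $f:E\to\mathbb R$,*
$$\operatorname{Var}f(Q(Z))\le2(2v+m)^2\;\mathbb E\|\nabla f(Q(Z))\|^2.$$
*If $Z$ is strongly log-concave, the leading factor $2$ can be dropped. In particular $Q(Z)\propto\mathcal E_1(v+m)$.*

**Proof.** Both hypotheses are preserved when $Z$ is replaced by $\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,H$, and the inequality passes to the limit $\varepsilon\to0$. We may thus assume that $Z$ has a smooth positive density $e^{-V}$ with $\nabla^2V\succeq\rho I$, where $\rho\in\{0,1\}$.

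Let $\mathsf L=\Delta-\nabla V\cdot\nabla$ and $\varphi\in C_c^\infty$. Bochner's formula gives
$$\mathbb E(\mathsf L\varphi)^2\ge\mathbb E\|\nabla^2\varphi\|_F^2+\rho\,\mathbb E\|\nabla\varphi\|^2.$$
Since $Z\in\mathcal L$ has Poincaré constant at most $1$, also $\mathbb E\|\nabla\varphi\|^2\le\mathbb E(\mathsf L\varphi)^2$. Hence $|||\nabla\varphi|||^2\le(2-\rho)\mathbb E(\mathsf L\varphi)^2$. By Lemma 2,
$$\big|\mathbb E[f(Q(Z))\,\mathsf L\varphi]\big|=\big|\mathbb E\langle\nabla f,J(Z)\nabla\varphi\rangle\big|\le\sqrt{2-\rho}\,(2v+m)\,(\mathbb E\|\nabla f\|^2)^{1/2}(\mathbb E(\mathsf L\varphi)^2)^{1/2}.$$
The functions $\mathsf L\varphi$ are dense among the centred functions of $L^2$ [9, Lemma 3], which proves the inequality. A Poincaré inequality implies exponential concentration by the Gromov–Milman theorem. ∎

> [7] F. Barthe, B. Klartag, *Spectral gaps, symmetries and log-concave perturbations*, arXiv:1907.01823, Proposition 10.
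> [8] U. Haagerup, G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 1993.
> [9] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal., 2004.

## 4. Gaussian data: Hanson–Wright for all Lipschitz observations

Write $\operatorname{Ent}(T)=\mathbb E[T\log T]-\mathbb ET\log\mathbb ET$.

**Theorem 4.** *Let $Z$ be Gaussian with covariance $\preceq I$, and let $\sigma=5v+m$.*

*(a) If $f$ is smooth, bounded together with all its derivatives, and $\|A_{\nabla f}\|\le1/8$ everywhere, then*
$$\operatorname{Ent}\big(e^{f(Q(Z))}\big)\le2\sigma^2\,\mathbb E\big[\|\nabla f(Q(Z))\|^2e^{f(Q(Z))}\big].$$

*(b) If $f$ is Lipschitz with $\|\nabla f\|\le\alpha$ and $\|A_{\nabla f}\|\le\alpha'$ almost everywhere, then*
$$\mathbb P\big(|f(Q(Z))-\mathbb Ef(Q(Z))|\ge t\big)\le2\exp\Big(-\min\Big(\frac{t^2}{8\sigma^2\alpha^2},\frac t{16\alpha'}\Big)\Big).$$

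*In particular $Q(Z)\propto\mathcal E_2(v+m)+\mathcal E_1(d)$.*

Part (a) is a modified logarithmic Sobolev inequality of the kind introduced in [4]. The proof writes the entropy with Föllmer's drift [10], then splits it into three terms along a Brownian bridge.

### The entropy as an energy

Write $Z=\mathbb EZ+LG$ with $\|L\|\le1$, and $F(x)=f(Q(\mathbb EZ+Lx))$. The Jacobian of $Q\circ L$ is $\tilde J(u)=J(Lu)L$, and $\|\tilde J(u)\|_F\le v\|u\|$.

Let $(G_t)_{t\le1}$ be a Brownian motion with $G_1=G$ and filtration $(\mathcal F_t)$. Let $\tilde{\mathbb E}$ be the expectation tilted by $e^{F(G_1)}/\mathbb Ee^{F}$. Let $u_t$ and $\Gamma_t$ be the gradient and the Hessian at $G_t$ of $x\mapsto\log\mathbb Ee^{F(x+\sqrt{1-t}H)}$. Both grow at most polynomially in $G_t$, uniformly in $t$. Put $U^2=\int_0^1\tilde{\mathbb E}\|u_t\|^2dt$.

Under the tilted law, the following facts are standard consequences of the Itô and Girsanov formulas [10]:

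- $W_t=G_t-\int_0^tu_s\,ds$ is a Brownian motion, and $\operatorname{Ent}(e^F)/\mathbb Ee^F=U^2/2$.
- $u_t=\tilde{\mathbb E}[\nabla F(G_1)\mid\mathcal F_t]$ and $du_t=\Gamma_t\,dW_t$. Therefore
$$\int_0^1(1-t)\,\tilde{\mathbb E}\|\Gamma_t\|_F^2\,dt\le U^2.\tag{4}$$
- $\Gamma_t+u_tu_t^T=\tilde{\mathbb E}[e^{-F}\nabla^2e^F(G_1)\mid\mathcal F_t]$. Therefore, for $t\le s$,
$$\Gamma_t=\tilde{\mathbb E}[\Gamma_s\mid\mathcal F_t]+\operatorname{Cov}(u_s\mid\mathcal F_t).\tag{5}$$

Set $w=\nabla f(Q(Z))$, $A=L^TA_wL$ and $\gamma^2=\tilde{\mathbb E}\|w\|^2$. Then $\|A\|\le1/8$, $\tilde{\mathbb E}\|A\|_F^2\le v^2\gamma^2$, and $\nabla F(G_1)=AG_1+L^TJ(\mathbb EZ)^Tw$. So
$$U^2=\int_0^1\tilde{\mathbb E}\langle u_t,\nabla F(G_1)\rangle\,dt\le m\gamma U+\int_0^1\tilde{\mathbb E}\langle u_t,AG_1\rangle\,dt.$$

### Splitting along the bridge

The bridge $\beta_t=G_t-tG_1$ remains $\mathcal N(0,t(1-t)I)$ and independent of $G_1$ under the tilt. As $A$ depends only on $G_1$, Gaussian integration by parts gives
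$$\tilde{\mathbb E}\langle u_t,A\beta_t\rangle=t(1-t)\,k(t),\qquad k(t)=\tilde{\mathbb E}\operatorname{Tr}(A\Gamma_t).$$
Since $(1-t)G_1=(W_1-W_t)+\int_t^1u_s\,ds+\beta_t$, we get
$$U^2\le m\gamma U+I_1+I_2+I_3,\tag{6}$$
where
$$I_1=\int_0^1\frac{\tilde{\mathbb E}\langle w,\tilde J(u_t)(W_1-W_t)\rangle}{1-t}\,dt,\qquad I_2=\int_0^1\tilde{\mathbb E}\langle u_t,A(\mathcal Hu)_t\rangle\,dt,\qquad I_3=\int_0^1t\,k(t)\,dt.$$
Here $(\mathcal Hu)_t=\frac1{1-t}\int_t^1u_s\,ds$. By Hardy's inequality, $\mathcal H$ and its adjoint $(\mathcal H^*u)_s=\int_0^s\frac{u_t}{1-t}dt$ have norm at most $2$ on $L^2(0,1)$.

**The first two terms.** The process $\mathcal H^*u$ is adapted. Integration by parts in time and Itô's isometry give
$$I_1=\tilde{\mathbb E}\Big\langle w,\int_0^1\tilde J\big((\mathcal H^*u)_s\big)\,dW_s\Big\rangle\le2v\gamma U.$$
Since $\|A\|\le1/8$, we also have $I_2\le U^2/4$.

**The third term.** A direct use of (4) would diverge logarithmically at $t=1$. We compare instead the times $t$ and $s=(1+t)/2$:
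$$I_3=\int_0^1\big(k(s)-k(t)\big)dt+\int_0^1\chi(t)k(t)\,dt,$$
where $\chi(t)=t+1$ on $[0,\frac12]$ and $\chi(t)=t-1$ on $(\frac12,1]$. Since $\int_0^1\frac{\chi^2}{1-t}dt\le1.3$, the second integral is at most $\sqrt{1.3}\,v\gamma U$ by (4).

For the first integral, let $\bar A_t=\tilde{\mathbb E}[A\mid\mathcal F_t]$. By (5),
$$k(s)-k(t)=\tilde{\mathbb E}\operatorname{Tr}\big((\bar A_s-\bar A_t)\Gamma_s\big)-\tilde{\mathbb E}\operatorname{Tr}\big(\bar A_t\operatorname{Cov}(u_s\mid\mathcal F_t)\big).$$
The covariance term contributes at most $\frac18\int_0^1\tilde{\mathbb E}\|u_s\|^2dt\le U^2/4$.

The function $a(t)=\tilde{\mathbb E}\|\bar A_t\|_F^2$ is nondecreasing, and $\tilde{\mathbb E}\|\bar A_s-\bar A_t\|_F^2=a(s)-a(t)$. In the variable $-\log(1-t)$, passing from $t$ to $s$ is a shift by $\log2$. With (4), this gives
$$\int_0^1\frac{a(s)-a(t)}{1-s}\,dt\le(2\log2)\,v^2\gamma^2,\qquad\int_0^1(1-s)\,\tilde{\mathbb E}\|\Gamma_s\|_F^2\,dt\le2U^2.$$
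By Cauchy–Schwarz, and since $2\sqrt{\log2}+\sqrt{1.3}<3$, we obtain $I_3\le3v\gamma U+U^2/4$.

**End of the proof.** Inequality (6) becomes
$$U^2/2\le(3v+m)\gamma U+I_1.\tag{7}$$
Thus $U\le2\sigma\gamma$, which is (a).

For (b), truncation and mollification preserve both gradient constraints, so we may assume $f$ is regular. Apply (a) to $\lambda f$ with $|\lambda|\le1/(8\alpha')$. Herbst's argument gives $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le2\sigma^2\alpha^2\lambda^2$, and Chernoff's bound concludes. ∎

### Arbitrary norms

Let $E$ now be any finite-dimensional normed space, with dual norm $\|\cdot\|_*$. Define $\kappa,d,m$ with the operator norm from Euclidean $\mathbb R^N$ to $E$, and set
$$v=\max\Big(\sup_{\|u\|=1}(\mathbb E\|J(u)G\|^2)^{1/2},\ \sup_{\|w\|_*=1}\|A_w\|_F\Big).$$
Then $\kappa$, and hence the norm degree, enters only through a logarithm.

**Proposition 5.** *If $Z$ is Gaussian with covariance $\preceq I$, then*
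$$Q(Z)\propto\mathcal E_2\big(v\sqrt{\log(e+\kappa/v)}+m\big)+\mathcal E_1(d).$$

**Proof.** By Jensen's inequality, composing $Q$ with $L$ increases none of $v,\kappa,d$. Let $f$ be regular and $\lambda$-Lipschitz, with $\lambda d\le1/8$. Only the bound on $I_1$ used the Euclidean structure of $E$, so (7) holds with $\lambda$ in place of $\gamma$.

Conditioning on $\mathcal F_t$ bounds the integrand of $I_1$ by $\lambda v\,\tilde{\mathbb E}\|u_t\|/\sqrt{1-t}$. As $G_1=W_1+\int_0^1u_s\,ds$, we also have
$$\tilde{\mathbb E}\|u_t\|\le\tilde{\mathbb E}\|\nabla F(G_1)\|\le\lambda(m+\kappa+dU).$$
Let $\theta=v/(v+\kappa)$. Use Cauchy–Schwarz on $[0,1-\theta^2]$ and the last bound on $[1-\theta^2,1]$:
$$I_1\le\lambda vU\sqrt{2\log(1/\theta)}+2\lambda^2v(m+v)+\lambda vU/4.$$
Hence $U\le C\lambda\big(v\sqrt{\log(e+\kappa/v)}+m\big)$, and Herbst's argument applies as before. ∎

> [10] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Stat., 2013. For the process $\Gamma_t$, see also R. Eldan, J. Lehec, Y. Shenfeld, *Stability of the logarithmic Sobolev inequality via the Föllmer process*, same journal, 2020.

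## 5. Lipschitz images: the operator norm is attained

### Position of the problem

To make $XY$ fluctuate at scale $\kappa$, we want $X$ to follow a direction that multiplication by $Y$ amplifies almost maximally. A top singular vector is not a Lipschitz function of $Y$, so we need a stable substitute. Lipschitz optimisers of Gaussian objectives are studied for spin glasses in [11]. Here we need one for Gaussian matrices with arbitrary covariance.

**Proposition 6.** *There is a universal $C_0$ with the following property. Let $M(y)=\sum_{l\le q}y_lM_l$, with $M_l$ symmetric of size $n$, and let $\sigma>0$. Suppose that*
$$\Big\|\sum_lM_l^2\Big\|\le\sigma^2,\qquad\|M(y)\|_F\le\sigma\|y\|\ \text{ for all }y,\qquad K:=\mathbb E\|M(G)\|\ge C_0\sigma.$$
*Then there is a $40$-Lipschitz map $\xi:\mathbb R^q\times\mathbb R^n\to\mathbb R^n$, with $\|\xi\|\le10$, such that*
$$\mathbb P\big(\langle\xi(G,H),M(G)\,\xi(G,H)\rangle\ge K/128\big)\ge1/10.$$

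### Strategy

1. Find a threshold $s\ge K/4$ with relatively few eigenvalues nearby.
2. Project the auxiliary vector $H$ on the eigenvalues above $s$. Show that the result is stable under all unit perturbations of $y$ at once.
3. Turn this stability into a Lipschitz bound.

Fix $\beta=10^{-5}$, $\delta=\beta^2/20$ and $\varepsilon=(\delta/100)^2$. Let $\nu(t)$ be the expected number of eigenvalues of $M(G)$ in $[t,\infty)$. The next two lemmas hold for $C_0$ large enough, and are proved in Section 8.

**Lemma 7.** *There are $s\ge K/4$ and $\Delta>0$ such that $\nu:=\nu(s+\Delta)$ satisfies*
$$\nu\ge1/4,\qquad\Delta=c_1K\nu^{-1/8},\qquad\nu(s-\Delta)\le(1+\varepsilon)\nu,$$
*where $c_1>0$ depends only on $\varepsilon$.*

Let $P_y$ be the spectral projector of $M(y)$ on $[s,\infty)$, and set
$$\Psi(y,h)=\sup_{\|z\|\le1}\|P_{y+z}(I-P_y)h\|.$$

**Lemma 8.** $\mathbb E\Psi(G,H)\le2\sqrt{\varepsilon\nu}$.

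### Proof of Proposition 6

Put $\xi_0(y,h)=P_yh/\sqrt\nu$ and
$$\Omega=\big\{(y,h):\ \tfrac14\le\|\xi_0(y,h)\|\le10,\quad\|M(y)\|\le2K,\quad\Psi(y,h)\le\delta\sqrt\nu\big\}.$$

*Probability of $\Omega$.* Let $\phi$ equal $0$ below $s$ and $1$ above $s+\Delta$, and be affine in between. By the Hoffman–Wielandt inequality, $y\mapsto\|\phi(M(y))\|_F$ is $(\sigma/\Delta)$-Lipschitz. Its variance is thus at most $\nu/100$ for $C_0$ large, while its second moment is at least $\nu$. By Chebyshev's inequality, with probability at least $19/20$,
$$\operatorname{rank}P_G\ge\|\phi(M(G))\|_F^2\ge\nu/4.$$
The Paley–Zygmund inequality gives $\mathbb P(\chi_r^2\ge r/4)\ge3/16$ for every $r\ge1$. So $\mathbb P(\|\xi_0\|\ge1/4)\ge0.17$.

Each of the other three conditions fails with probability at most $1/50$. This follows from $\mathbb E\|\xi_0\|^2\le2$, from $\operatorname{Var}\|M(G)\|\le\sigma^2$, and from Lemma 8. Hence $\mathbb P(\Omega)\ge1/10$.

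*Stability on $\Omega$.* Take $\omega=(y,h)$ and $\omega'=(y',h')$ in $\Omega$, and put $a=\xi_0(\omega)$, $a'=\xi_0(\omega')$. Then
$$\sqrt\nu\,\|a-a'\|^2=\langle a-a',h-h'\rangle+\langle a,P_y(I-P_{y'})h'\rangle+\langle a',P_{y'}(I-P_y)h\rangle.$$
If $\|y-y'\|\le1$, the last two terms total at most $20\delta\sqrt\nu$, so $\|a-a'\|\le2\|h-h'\|+\beta$. Otherwise we use $\|a-a'\|\le20$. In both cases,
$$\|\xi_0(\omega)-\xi_0(\omega')\|\le20\|\omega-\omega'\|+\beta.\tag{8}$$

*Extension.* By (8), $\xi_0$ is $40$-Lipschitz on a maximal $(\beta/20)$-separated subset of $\Omega$. Extend it from that subset by Kirszbraun's theorem, and project on the ball of radius $10$. This defines $\xi$.

Every point of $\Omega$ lies within $\beta/20$ of the subset, so $\|\xi-\xi_0\|\le4\beta$ on $\Omega$. On $\Omega$ we therefore have
$$\langle\xi,M(y)\xi\rangle\ge s\|\xi_0\|^2-2K\cdot20\cdot4\beta\ge K/64-160\beta K\ge K/128.\qquad∎$$

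### Proof of Theorem 1

Write $xy=R_yx=L_xy$ and $\langle w,xy\rangle=x^TB_wy$. Then $J(x,y)=[R_y\ \ L_x]$, and with suprema over unit vectors,
$$v=\max\big(\sup\|L_x\|_F,\ \sup\|R_y\|_F,\ \sqrt2\sup\|B_w\|_F\big).$$

*Upper bounds.* The first two follow from Theorem 3 by mollifying $f$. For the third, let $Z=\Phi(G)$ be centred. The Gaussian Poincaré inequality gives $\operatorname{obs}(Q(Z))^2\le\mathbb E\|J(Z)\|^2$. For convex $\psi$, the Maurey–Pisier inequality [12] and Jensen's inequality give
$$\mathbb E\psi(Z)\le\mathbb E\psi\big(\tfrac\pi2D\Phi(G)H\big)\le\mathbb E\psi\big(\tfrac\pi2G\big).$$
Taking $\psi=\|J(\cdot)\|^2$ and using (1), we get $\operatorname{obs}(Q(Z))\le3\kappa$.

*Gaussian lower bound.* For $(X,Y)=(G,H)$, we have $\operatorname{Var}\langle w,XY\rangle=\|B_w\|_F^2$. For $(X,Y)=(gx,G)$ with $\|x\|=1$, conditioning on $G$ gives $\operatorname{Var}\|XY\|\ge(1-2/\pi)\|L_x\|_F^2$. The pair $(G,gy)$ handles $R_y$. Finally, $\sqrt{1-2/\pi}>0.6$.

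*Lower bound in $\mathcal L$.* Exchanging the factors if needed, assume $K:=\mathbb E\|R_G\|\ge\kappa/2$. The matrices
$$M(y)=\begin{pmatrix}0&R_y^T\\R_y&0\end{pmatrix}\quad\text{on }\mathbb R^p\oplus E$$
satisfy the first two hypotheses of Proposition 6 with $\sigma=\sqrt2\,v$. If $K<C_0\sigma$, the Gaussian lower bound already has order $\kappa$.

Otherwise, write $\xi=(\xi_1,\xi_2)\in\mathbb R^p\oplus E$. Since $\langle\xi,M(y)\xi\rangle=2\langle\xi_2,R_y\xi_1\rangle$, we have $\|R_G\xi_1\|\ge K/2560$ with probability at least $1/10$. Set
$$X=\tfrac1{42}\sin(g)\,\xi_1(G,H),\qquad Y=\tfrac1{42}G.$$
This pair is centred. It is a 1-Lipschitz function of $(g,G,H)$, because $10^2+40^2+1<42^2$. Conditioning on $(G,H)$,
$$\operatorname{Var}\|XY\|\ge42^{-4}\operatorname{Var}(|\sin g|)\;\mathbb E\|R_G\xi_1\|^2\ge c\kappa^2.\qquad∎$$

> [11] B. Huang, M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, FOCS 2022.
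> [12] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, 1986.

## 6. Practical examples

### The entrywise square

For $Q(z)=z\odot z$ on $\mathbb R^p$, we have $A_w=2\operatorname{Diag}(w)$, $v=d=2$ and $m=2\|\mathbb EZ\|_\infty$.

- **Strongly log-concave data.** If $Z$ is centred and strongly log-concave, Theorem 3 gives
$$\operatorname{Var}f(Z\odot Z)\le16\,\mathbb E\|\nabla f(Z\odot Z)\|^2.$$
The constant is optimal: take $Z=g$ and truncations of $f(x)=e^{\theta x}$, with $\theta\uparrow1/4$.

- **Superconcentration.** For the same vectors, $f=\max$ gives $\operatorname{Var}(\|Z\|_\infty^2)\le16$. Since $|x-r|\le|x^2-r^2|/r$ for $x\ge0$ and $r>0$,
$$\operatorname{Var}\|Z\|_\infty\le16/\mathbb E\|Z\|_\infty^2.$$
Bounds of this type for Gaussian maxima are classically obtained by hypercontractivity [13].

- **Gaussian data.** Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, and suppose $\|\nabla f\|\le a$ and $\|\nabla f\|_\infty\le b$. Theorem 4 bounds the probability that $f(Z\odot Z)$ deviates from its mean by $t$ by
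$$2\exp\big(-\min\big(t^2/(800a^2),\ t/(32b)\big)\big).$$
This extends the two-level inequality for independent squares [4] to arbitrary correlations.

- **Lipschitz images.** For $x\odot y$, $\kappa$ has order $\sqrt{\log p}$. Take the pair given by Theorem 1 and set $Z=(X+Y,X-Y)/\sqrt2\in\mathcal L$. Then $X\odot Y$ is a 1-Lipschitz linear function of $Z\odot Z$, so $\operatorname{obs}(Z\odot Z)\ge c\sqrt{\log p}$. The logarithm of [1] is therefore necessary under its hypotheses.

### Sample covariance matrices

- For the product $XY^T$ of $p\times n$ matrices, in Frobenius norm, $v=\max(\sqrt p,\sqrt{2n})$. The factor $\sqrt{p+n}$ of the product rule is already attained by Gaussian data.

- Let $Q(X)=S\odot(XX^T)$, where $S$ is a symmetric $0/1$ mask with at most $k$ ones per row. Then $\|J(U)\|_F\le2\sqrt k\,\|U\|_F$ and $A_W=(S\odot(W+W^T))\otimes I_n$. If $X$ is centred Gaussian with covariance $\preceq I_{pn}$, Theorem 4 gives, whatever the value of $p$,
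$$\tfrac1n\,S\odot(XX^T)\propto\mathcal E_2\big(\sqrt{n+k}/n\big)+\mathcal E_1(1/n).$$

> [13] D. Cordero-Erausquin, M. Ledoux, *Hypercontractive measures, Talagrand's inequality, and influences*, GAFA Seminar, 2012; S. Chatterjee, *Superconcentration and related topics*, Springer, 2014.

## 7. Conclusion

For a Euclidean product of centred data, the worst-case observable diameter has order $\kappa$ on $\mathcal L$, and order $v$ on the log-concave part of $\mathcal L$.

**Ingredients.**

- A field with bounded Sobolev norm is amplified only by $O(v)$ (Lemma 2).
- A bounded Lipschitz field can be amplified by $c\kappa$ (Proposition 6).
- Log-concavity restricts the variance to fields of the first kind.

**Not settled here.**

- For log-concave data that are not Gaussian, we prove exponential tails at scale $v+m$, but not the two regimes of Theorem 4.
- For non-Euclidean norms, we do not know whether the logarithm in Proposition 5 is needed.

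## 8. Complements

### Choice of the threshold: proof of Lemma 7

The argument is that of Borel's growth lemma. Since $\operatorname{Var}\|M(G)\|\le\sigma^2$, we have $\mathbb P(\|M(G)\|\ge K/2)\ge1/2$. As $M(G)$ and $-M(G)$ have the same law, $\nu(K/2)\ge1/4$.

Set $t_0=K/2$, $\Delta_j=c_1K\nu(t_j)^{-1/8}$ and $t_{j+1}=t_j-2\Delta_j$. Stop at the first $j$ with $\nu(t_{j+1})\le(1+\varepsilon)\nu(t_j)$. Up to that index, $\nu(t_i)\ge(1+\varepsilon)^i/4$. Since $\nu(\cdot)\le n$, the procedure stops. Moreover,
$$\sum_{i\le j}2\Delta_i\le2\cdot4^{1/8}c_1K\sum_{i\ge0}(1+\varepsilon)^{-i/8}\le K/4$$
if $c_1$ is small enough. Take $\Delta=\Delta_j$ and $s=t_j-\Delta_j$. ∎

### Uniform stability of the projector: proof of Lemma 8

Write $\operatorname{wid}(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}\langle a,H\rangle$, and recall that $\operatorname{wid}(T\mathcal S)\le\|T\|\operatorname{wid}(\mathcal S)$ for every matrix $T$. We use [6, Theorem 1.1 and Remark 3.3]: for every compact family $\mathcal A$ of matrices,
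$$\mathbb E\sup_{A\in\mathcal A}\|A^TH\|\le C\Big(\sup_A\|A\|_F+\sup_{\|z\|\le1}\mathbb E\sup_A|H^TAz|+\big(\sup_A\|A\|\cdot\mathbb E\sup_A|H^TAG|\big)^{1/2}\Big).\tag{9}$$

Fix $y$. Let $P'$ be the spectral projector of $M(y)$ on $[s-\Delta,\infty)$, and let $\Pi=I-P'$. Introduce the compact symmetric sets
$$\mathcal S=\{a:\|a\|\le1,\ P_{y+z}a=a\text{ for some }\|z\|\le1\},\qquad\mathcal T=\{M(z)a:\|z\|\le1,\ a\in\mathcal S\}.$$
Then
$$\Psi(y,h)\le\|(P'-P_y)h\|+\sup_{a\in\mathcal S}\langle\Pi a,h\rangle.$$
By Lemma 7, the first term has mean at most $\sqrt{\varepsilon\nu}$ at $(y,h)=(G,H)$. It remains to prove the same bound for the mean of $\operatorname{wid}(\Pi\mathcal S)$.

*Width of $\mathcal T$.* Apply (9) to the matrices $A_a:z\mapsto M(z)a$, for $a\in\mathcal S$. The left side is $\operatorname{wid}(\mathcal T)$. On the right side, for $\|z\|\le1$,
$$\|A_a\|\le\|A_a\|_F\le\sigma,\qquad\mathbb E\sup_a|H^TM(z)a|\le\|M(z)\|_F\le\sigma,\qquad\mathbb E\sup_a|H^TM(G)a|\le K\operatorname{wid}(\mathcal S).$$
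Hence
$$\operatorname{wid}(\mathcal T)\le C\big(\sigma+\sqrt{\sigma K\operatorname{wid}(\mathcal S)}\big).\tag{10}$$

*Width of $\mathcal S$.* We use the integral formula behind the Davis–Kahan theorem. Take $a\in\mathcal S$ and a corresponding $z$. For $t\ge0$, put
$$a_t=e^{-t(M(y+z)-sI)}a,\qquad T_t=e^{t(M(y)-sI)}\Pi.$$
Then $a_t\in\mathcal S$, $\|T_t\|\le e^{-t\Delta}$ and $\frac d{dt}(T_ta_t)=-T_tM(z)a_t$. Integrating gives $\Pi a=\int_0^\infty T_tM(z)a_t\,dt$. Since $T_t$ depends on neither $a$ nor $z$,
$$\operatorname{wid}(\Pi\mathcal S)\le\operatorname{wid}(\mathcal T)/\Delta,\qquad\operatorname{wid}(\mathcal S)\le\sqrt{\operatorname{rank}P'}+\operatorname{wid}(\Pi\mathcal S).\tag{11}$$

*Combining the bounds.* Let $x\le\sqrt n$ be the mean of $\operatorname{wid}(\Pi\mathcal S)$ when $y$ is standard Gaussian, and put
$$\theta=\sqrt{\sigma K}/\Delta=c_1^{-1}(\sigma/K)^{1/2}\nu^{1/8}.$$
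We have $\mathbb E\operatorname{rank}P'\le2\nu$, $\nu\ge1/4$ and $\sigma\le K$. So (10), (11) and Jensen's inequality give $x\le C\theta(\nu^{1/4}+\sqrt x)$. Therefore
$$x\le C(\theta\nu^{1/4}+\theta^2)\le C'\sqrt{\sigma/K}\,\sqrt\nu,$$
where $C'$ depends only on $c_1$. For $C_0$ large, this is at most $\sqrt{\varepsilon\nu}$. ∎
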